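# The Exact Worst-Case Exponent of the Synthetic Counterfactual Network Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synthetic Counterfactual Network estimator of Hsiang (2026) imputes link probabilities by smoothing donor networks and transferring them to a target through Gromov–Wasserstein couplings. With $d$-dimensional latent characteristics and at least $N$ individuals per network, its largest error is known to be at most $N^{-1/(\max\{d,2\}(d+2))}$, up to logarithms. We find the best possible exponent for this estimator under the same assumptions, smoother and bandwidth, with globally optimal couplings. It is $1/4$ for $d=1$ and $1/(2d+4)$ for $d\ge2$. The known exponent is therefore sharp at $d=2$ and can be improved in every other dimension. The upper bound shows that alignment costs at most a square root, whatever the dimension. For $d\ge 2$, fixed models with two donors and bilinear graphons come arbitrarily close to this loss along a sequence of network sizes.

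## 1 Introduction

A policy can rearrange a network while barely changing its density, so one would like to impute counterfactual link probabilities pair by pair. The Synthetic Counterfactual Network (SCN) estimator of Hsiang (2026) does this using donor networks whose individuals have no known counterparts in the target. Theorem 4 of that paper shows that, if the denoising step has max-norm error $O_p(r_N)$, the imputation has max-norm error

$$O_p\Big(\big[r_N^2+(\log N)^{3/2}N^{-1/\max\{d,2\}}\big]^{1/(d+2)}\Big).$$

This is much slower than the denoising rate. The loss enters when a bound on the average misalignment is converted into a bound on the worst misalignment. This raises the question:

> *How much of the loss belongs to the proof, and how much to the estimator?*

Under the assumptions of that theorem, we show that the imputation error is at most of the order of the square root of the combined denoising and sampling error. In one dimension it is linear in that error. We then show that neither power can be increased. With Hsiang's smoother and bandwidth, the exponents $\gamma$ in the worst-case rate $N^{-\gamma}$ are as follows.

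| Latent dimension | Hsiang (2026) | Exact exponent |
|---|---|---|
| $d=1$ | $1/6$ | $1/4$ |
| $d=2$ | $1/8$ | $1/8$ |
| $d\ge3$ | $1/(d(d+2))$ | $1/(2(d+2))$ |

The lower bound is for the feasible estimator, run on Bernoulli adjacency matrices of equal size. For $d\ge2$, the bias of the smoother makes a small amount of population mass appear to be in the wrong place. The coupling must restore the balance, and it does so by badly mismatching a few individuals.

### Literature Review

The closest work is Hsiang (2026). From it we take the analysis of the smoother, the Bregman form of the Gromov–Wasserstein objective, and the mean-square alignment bound (Lemmas A.4–A.8 there). We reprove the parts we need. The smoother goes back to Zhang et al. (2017). Wang et al. (2025) also transfer graphon estimates through Gromov–Wasserstein couplings, and bound perturbations of an entropic coupling in Frobenius norm.

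The power $2/(d+2)$ in the earlier bound is the usual price of passing from $L^2$ to $L^\infty$ control of a transport plan (Bouchitté et al., 2007; Goldman et al., 2019, Lemma 2.9). Recent sharp stability results concern Euclidean transport plans and potentials in integral norms (Ford, 2026; Letrouit and Manole, 2026). Our cost is known only to be comparable to a quadratic, and we need to control every matched pair. We do so by applying the truncation method of Stampacchia (1965) to a dual potential.

The lower bound borrows several classical devices:

- singular solutions of elliptic equations with sector-shaped coefficients (Piccinini and Spagnolo, 1972; Kellogg, 1974);
- dual singular functions as test functions (Grisvard, 1985);
- variation along measure-preserving flows (cf. Brenier, 1991);
- the mean-shift description of smoothing bias (Fukunaga and Hostetler, 1975).

Section 2 recalls the estimator, Section 3 states the results, and Section 4 constructs the example. Proofs are in the Appendix.

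## 2 Synthetic Counterfactual Networks

### 2.1 Setting

We work in the reference coordinates of Hsiang (2026). There are $G$ networks, and network $G$ is the target. Network $g$ has $N_g$ individuals with unobserved coordinates $x_{g,i}$, all drawn independently from a law $\mu$ on a convex body $\Xi\subset\mathbb R^d$. We keep $G$ fixed and let $N=\min_gN_g\to\infty$.

In each period $w\in\{0,1\}$, the links $A^{(w)}_{g,i,j}$, $i<j$, are conditionally independent Bernoulli variables with means $P^{(w)}_{g,i,j}=f_g^{(w)}(x_{g,i},x_{g,j})$. Every adjacency matrix is observed except $A_G^{(1)}$. The internal dissimilarity of network $g$ is

$$D_g(x,y)=\int\big[f_g^{(0)}(x,z)-f_g^{(0)}(y,z)\big]^2\,d\mu(z).$$

### 2.2 Algorithm

Let $K:[0,\infty)\to[0,\infty)$ be Lipschitz, positive at zero and supported on $[0,1]$.

**Step 0. Denoising.** Compute the pseudo-distance

$$\hat d_g^{\rm ps}(i,k)=\max_{l\ne i,k}N_g^{-1}\big|\langle A^{(0)}_{g,i,\cdot}-A^{(0)}_{g,k,\cdot},A^{(0)}_{g,l,\cdot}\rangle\big|.$$

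Average $A^{(w)}_{g,k,j}$ over $k\notin\{i,j\}$ with weights proportional to $K(\hat d_g^{\rm ps}(i,k)/h)$. Average the resulting matrix with its transpose to obtain $\hat P_g^{(w)}$.

**Step 1. Alignment.** Set $\hat D_g(i,j)=N_g^{-1}\|\hat P^{(0)}_{g,i,\cdot}-\hat P^{(0)}_{g,j,\cdot}\|_2^2$. Among couplings with uniform marginals, let $\hat\pi^g$ be any global minimizer of

$$\sum_{k,l,i,j}\big[\hat D_g(k,l)-\hat D_G(i,j)\big]^2\pi_{k,i}\pi_{l,j}.$$

Put $\hat Q_g^{(w)}=N_G^2(\hat\pi^g)^\top\hat P_g^{(w)}\hat\pi^g$.

**Steps 2 and 3. Weights and imputation.** Let $\hat\delta$ minimize $\|\hat P_G^{(0)}-\sum_{g<G}\delta_g\hat Q_g^{(0)}\|_{\rm F}$ over the simplex. Return $\hat P_G^{(1)}=\sum_{g<G}\hat\delta_g\hat Q_g^{(1)}$.

Write $\mathrm{Err}=\|\hat P_G^{(1)}-P_G^{(1)}\|_{\max}$, and let $R_{\rm denoise}$ be the largest entrywise error in Step 0.

### 2.3 Challenges and Conceptual Solutions

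The following picture motivates the proofs. Suppose that dense groups in a planar population touch at a single point. If one group appears to have excess mass $h$, the coupling sends the excess through the point of contact. The individuals within distance $R$ of that point have mass about $R^2$, so mismatches of size $\sqrt h$ should appear.

An example must overcome two obstacles. The assumptions keep the density away from zero, so mass can leak around the bottleneck. Also, smoothing bias has order $h^2$ wherever the density is smooth. We handle the first with a large but fixed density contrast. We handle the second with asymmetric stripes of width comparable to $h$, whose biases do not average to zero.

## 3 Large Sample Theory

### 3.1 Assumptions

Primes denote independent copies, and $\|\cdot\|_p$ is the $L^p$ norm. Let $\mathcal T$ be the set of $\mu$-preserving Borel bijections of $\Xi$ that preserve $D_G$.

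**Assumption 1.** For a constant $\Lambda\ge1$:

(i) The density of $\mu$ lies in $[1/\Lambda,\Lambda]$. Each $f_g^{(w)}$ is symmetric, $[0,1]$-valued and $\Lambda$-Lipschitz in each argument.

(ii) For some $\delta^*$ in the simplex, $f_G^{(w)}=\sum_{g<G}\delta_g^*f_g^{(w)}$ in both periods. Also, $\|\sum_{g<G}v_gf_g^{(0)}\|_2\ge|v|/\Lambda$ whenever $\sum_gv_g=0$.

(iii) $D_G=b_g\circ D_g$, where $b_g:\mathbb R\to\mathbb R$ has difference quotients in $[1/\Lambda,\Lambda]$.

(iv) Each $T\in\mathcal T$ preserves each $f_g^{(w)}$. For all $x,y\in\Xi$ and every coupling $(X,Y)$ of $\mu$ with itself,

$$\|D_G(x,\cdot)-D_G(y,\cdot)\|_2\ge\frac{|x-y|}{\Lambda},\qquad \|D_G(X,X')-D_G(Y,Y')\|_2\ge\frac1\Lambda\inf_{T\in\mathcal T}\|TX-Y\|_2 .$$

These are the hypotheses of Hsiang's Theorem 4, collected under one constant. Part (i) is Assumption 5(i)–(iii) there, and part (ii) is Assumption 2 with $\underline V>0$. Parts (iii) and (iv) follow from Assumption 6, Lemma A.4 and equation (41) there. Conversely, a model satisfying our Assumption 1 satisfies that paper's Assumptions 2–6, with identity alignment maps.

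Define

$$h_N^*=\Big(\frac{\log N}{N}\Big)^{1/\max\{d+2,4\}},\qquad 
\omega_N=\begin{cases}(\log N/N)^{1/2},&d=1,\\ (\log N)^{3/4}N^{-1/2},&d=2,\\ (\log N/N)^{1/d},&d\ge3,\end{cases}\qquad 
\kappa_d=\begin{cases}1,&d=1,\\ 1/2,&d\ge2.\end{cases}$$

Hsiang's bandwidth is $h\asymp h_N^*$. We call $h=h_N$ *admissible* if $h\to0$ and $h_N^*=O(h)$. In that case

$$(\log N/N)^{1/2}=O(h^2),\qquad \frac{\log N}{Nh^d}=O(h^2),\qquad \omega_N=O(h^{1+1/d}).\tag{1}$$

"With high probability" means with probability tending to one, uniformly over models with the same $\Xi,G,\Lambda$. Unless stated otherwise, the constants $c,C$ depend only on these, on $K$, and on the bandwidth sequence.

### 3.2 The Denoising Channel

We use the following result of García Trillos and Slepčev (2015, Theorem 1.1 and equation (6)). On a bounded connected Lipschitz domain in dimension $d\ge2$, a density in $[1/\Lambda,\Lambda]$ can, with high probability, be mapped to its $N$-point empirical measure without moving any point farther than $C\omega_N$. For $d=1$, this follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

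Hence, with high probability, each network has a partition of $\Xi$ into *cells* $\mathcal C_{g,i}$ such that

$$\mu(\mathcal C_{g,i})=1/N_g,\qquad |x-x_{g,i}|\le C\omega_N\quad\text{for }x\in\mathcal C_{g,i}.\tag{2}$$

Let $H_g(x,y)=\int f_g^{(0)}(x,z)f_g^{(0)}(y,z)\,d\mu(z)$ and $d_g^{\rm ps}(x,y)=\sup_z|H_g(x,z)-H_g(y,z)|$. The next result is a uniform version of Hsiang's Lemma A.6(ii).

**Proposition 1 (Denoising).** *Under Assumption 1 with an admissible bandwidth, the following hold with high probability.*

*(i) The values $K(\hat d_g^{\rm ps}(i,k)/h)$ and $K(d_g^{\rm ps}(x_{g,i},x_{g,k})/h)$ differ by at most $Ch$. Both vanish unless $|x_{g,i}-x_{g,k}|\le Ch$, and their sums over $k\notin\{i,j\}$ are of order $N_gh^d$.*

*(ii) $R_{\rm denoise}\le Ch$.*

### 3.3 The Misalignment Channel

Using the cells, we regard matrices as step functions on $\Xi^2$. We lift $\hat\pi^g$ to

$$\pi_g=\sum_{k,i}\hat\pi^g_{k,i}\;\mu(\cdot\mid\mathcal C_{g,k})\otimes\mu(\cdot\mid\mathcal C_{G,i}).$$

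The objective $\|\hat D_g(X,X')-\hat D_G(Y,Y')\|_2$ depends only on the masses given to pairs of cells. Therefore $\pi_g$ minimizes it over all couplings of $\mu$ with itself.

**Proposition 2 (Uniform alignment).** *Let Assumption 1 hold and let $0<\varepsilon\le1$. Suppose that $\hat D_g$ and $\hat D_G$ are uniformly within $\varepsilon$ of $D_g$ and $D_G$. Then, for $(X,Y)\sim\pi_g$, there is $T\in\mathcal T$ with*

$$\|TX-Y\|_2\le C\varepsilon\qquad\text{and}\qquad|TX-Y|\le C\varepsilon^{\kappa_d}\quad\text{almost surely}.$$

The second bound is the new one. Its exponent replaces $2/(d+2)$.

### 3.4 Main Results

All statements hold for every choice of global minimizers in the algorithm.

**Theorem 1 (Upper bound).** *Under Assumption 1, with high probability, any first-stage estimates with $R_{\rm denoise}\le1$ give*

$$\mathrm{Err}\le C\,(R_{\rm denoise}+\omega_N)^{\kappa_d}.$$

*In particular, Step 0 with an admissible bandwidth gives $\mathrm{Err}\le Ch^{\kappa_d}$ with high probability.*

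**Theorem 2 (Lower bound).** *Fix $K$ and an admissible bandwidth sequence. Let $G=3$, and let all networks have $N$ individuals.*

*(i) If $d\ge2$, then for every $\eta>0$ there are a fixed model satisfying Assumption 1 and sizes $n_j\to\infty$ such that $\mathbb P(\mathrm{Err}\ge h^{1/2+\eta})\to1$ along $N=n_j$. In this model $\Xi$ is the unit ball, and each graphon is a constant plus a bilinear form.*

*(ii) If $d=1$, there are a fixed model satisfying Assumption 1 and $c>0$ such that $\mathbb P(\mathrm{Err}\ge ch)\to1$.*

Taking $h\asymp h_N^*$ in the two theorems gives the table in the Introduction.

**Corollary 1 (Exact exponent).** *Run the estimator with $h\asymp h_N^*$. The supremum of those $\gamma$ for which $\mathrm{Err}=O_p(N^{-\gamma})$ in every model satisfying Assumption 1 equals $1/4$ if $d=1$, and $1/(2d+4)$ if $d\ge2$.*

**Remark 1 (Scope).** Theorem 2 concerns this estimator and is not a minimax bound. It does not cover bandwidths of smaller order than $h_N^*$. In part (i), $\Lambda$ depends on $\eta$, and the latent density is discontinuous, as the assumptions allow.

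## 4 A Least Favorable Model

### 4.1 Graphons

Let $\Xi$ be the unit ball, and write $x=(x^1,\dots,x^d)$. Fix a law $\mu^\circ$ with a smooth positive density that is constant near the origin. We require

$$\int x\,d\mu^\circ=0,\qquad \int xx^\top d\mu^\circ=\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)\ \text{ with distinct }\sigma_j,\qquad \int (x^j)^3d\mu^\circ\ne0\ \text{ for all }j.$$

Monomials are linearly independent on every open set, so a small perturbation of the uniform law has these properties.

Fix $a_1>0$ with $a_1\|\Sigma^{-1/2}\|_{\rm op}\le1/2$. Let $a_2=-a_1$ and $a_3\in(0,a_1)$. Set

$$f_g^{(0)}(x,y)=\tfrac12+a_g\,x^\top\Sigma^{-1/2}y,\qquad 
f_g^{(1)}(x,y)=\begin{cases}(1+x\cdot y)/2,&d\ge2,\\ (2+x+y)/4,&d=1.\end{cases}$$

The two periods are independent given the coordinates.

**Lemma 1 (Validity).** *Let $\mu$ have density between two positive constants and the same moments of order at most three as $\mu^\circ$. Then $D_g(x,y)=a_g^2|x-y|^2$ and $d_g^{\rm ps}(x,y)=a_g^2|x-y|$. Every coupling of $\mu$ with itself satisfies*

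$$\|X-Y\|_2\le C\,\big\||X-X'|^2-|Y-Y'|^2\big\|_2.\tag{3}$$

*Assumption 1 holds, with $\Lambda$ depending on $\mu$ only through the two density bounds.*

For the rest of this section, $d\ge2$.

### 4.2 The Bottleneck

Let $(r,\theta)$ be polar coordinates of $(\sqrt{\sigma_1}x^1,\sqrt{\sigma_2}x^2)$. Write $x_\perp=(x^3,\dots,x^d)$ and $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$. Conditions on $x_\perp$ are void when $d=2$.

**Lemma 2 (Singular solution).** *There are arbitrarily small $\alpha>0$ for which the following objects exist.*

*(i) A smooth, positive, $\pi/2$-periodic function $p(\theta)$ with mean one.*

*(ii) Functions $\psi_0,\varphi_0$ of $(x^1,x^2)$, smooth for $r>0$ and homogeneous of degree $-\alpha$, with*

$$p(\theta)\,\Sigma^{-1}\nabla\psi_0=\nabla^\perp\varphi_0 .\tag{4}$$

*(iii) A point $x_*\ne0$ in the $(x^1,x^2)$-plane near which $p(\theta)$ is constant, and an orthonormal basis $\mathbf t,\mathbf n$ of that plane, such that $\Sigma^{-1}\nabla\psi_0(x_*)$ is parallel to $\mathbf t$ and $\mathbf n\cdot\nabla\psi_0(x_*)\ne0$.*

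Fix such an $\alpha<1/(2d)$. Take a smooth cutoff $\zeta(r,x_\perp)\in[0,1]$, supported where $\mu^\circ$ has constant density. Choose it to equal one on $\{r\le2c_0,\ |x_\perp|\le2c_0\}$ for some $c_0>0$. Define

$$d\mu_0=\big[1+\zeta\,(p(\theta)-1)\big]\,d\mu^\circ .$$

The function $p-1$ is orthogonal to trigonometric polynomials of degree at most three. Hence $\mu_0$ and $\mu^\circ$ have the same moments up to order three.

### 4.3 The Stripes

For a positive $L$-periodic function $q$ with mean one, put

$$k_g(u)=\int_{\mathbb R^{d-1}}K\big(a_g^2\sqrt{u^2+|z|^2}\big)dz,\qquad 
m_g(t)=\frac{\int u\,k_g(u)q(t+u)\,du}{\int k_g(u)q(t+u)\,du},\qquad 
\bar m_g=\frac1L\int_0^Lm_g\,q .$$

The *drift* $\bar m_g$ is the average shift that smoothing produces in a population with density profile $q$. Note that $m_1=m_2$.

**Lemma 3 (Unequal drift).** *There are $a_3\in(0,a_1)$, $L>0$ and a smooth positive $L$-periodic $q$ such that $\bar m_3\ne\bar m_1$ and $\int_0^Lt^j(q(t)-1)\,dt=0$ for $j=0,1,2,3$.*

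Fix these choices. For small $\rho>0$, set $\ell=\rho^{1+\alpha/2}$. Let $\ell_h$ be the largest multiple of $Lh$ not exceeding $\ell$. Define the box

$$U=\big\{x:\ 0\le\mathbf t\cdot(x-\rho x_*)\le\ell,\ \ 0\le\mathbf n\cdot(x-\rho x_*)\le\ell_h,\ \ |x_\perp|\le c_0\big\}.$$

Since $\ell/\rho\to0$, the density of $\mu_0$ is constant near $U$ when $\rho$ is small.

To *stripe* $U$ is to multiply the density on $U$ by $q(\vartheta(x))$, where $\vartheta(x)=\mathbf n\cdot(x-\rho x_*)/h$. By Lemma 3, this preserves all moments up to order three.

A *base measure* is obtained from $\mu_0$ by striping finitely many disjoint boxes, possibly none. Given a base measure $\mu$ and a small enough $\rho$, the box $U$ is disjoint from the earlier boxes. Let $\mu_{\rho,h}$ be the result of striping it as well. By Lemma 1, all these measures satisfy Assumption 1 with the same $\Lambda$.

**Proposition 3 (Effect of one box).** *Fix a base measure $\mu$ and an admissible bandwidth. The following holds for every sufficiently small $\rho$. If each network has $N$ individuals drawn from $\mu_{\rho,h_N}$, then $\mathbb P(\mathrm{Err}\ge h_N^{1/2+2\alpha})\to1$.*

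The model of Theorem 2(i) has infinitely many such boxes, accumulating at $\{r=0\}$.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Fix $g$ and suppress it where possible. Work on the event (2).

**Proof of statement (i).** We have $D(x,z)=H(x,x)+H(z,z)-2H(x,z)$, so $|D(x,z)-D(y,z)|\le4d^{\rm ps}(x,y)$. Assumption 1 then gives $d^{\rm ps}(x,y)\asymp|x-y|$. The function $z\mapsto H(x,z)-H(y,z)$ is $C|x-y|$-Lipschitz.

Since $N\omega_N^d\to\infty$, every point of $\Xi$ lies within $C\omega_N$ of three sampled coordinates. By Hoeffding's inequality, with high probability $N_g^{-1}\langle A^{(0)}_{i,\cdot},A^{(0)}_{l,\cdot}\rangle$ is within $C(\log N/N)^{1/2}$ of $H(x_i,x_l)$ for all $i\ne l$. Using (1), we obtain

$$|\hat d^{\rm ps}(i,k)-d^{\rm ps}(x_i,x_k)|\le C\big(h^2+\omega_N|x_i-x_k|\big).$$

This proves the claims about the supports and differences of the kernel values.

By (2) and $\omega_N=o(h)$, a ball centered in $\Xi$ whose radius is a fixed multiple of $h$ contains of order $N_gh^d$ sampled coordinates. This proves the claim about the sums.

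**Proof of statement (ii).** By (i), replacing $\hat d^{\rm ps}$ with $d^{\rm ps}$ changes each average by at most $Ch$. The new weights depend only on the coordinates and are at most $C/(N_gh^d)$. The bias is at most $Ch$. Hoeffding's inequality and a union bound control the noise by $C(\log N/(Nh^d))^{1/2}\le Ch$. ∎

### A.2 Proof of Proposition 2

We first isolate the transport estimate.

**Lemma A.1 (From dual inequalities to uniform displacement).** *Let $X$ and $Y$ both have law $\mu$, with density in $[1/\Lambda,\Lambda]$. Let $\lambda\ge1$ and $0<\varepsilon\le1$. Suppose that bounded Borel functions $\phi_1,\phi_2$ satisfy*

$$\phi_1(x)-\phi_2(y)\le\lambda(|x-y|^2+\varepsilon^2)\quad\text{for all }x,y,\tag{5}$$

$$\phi_1(X)-\phi_2(Y)\ge|X-Y|^2/\lambda-\lambda\varepsilon^2\quad\text{almost surely}.\tag{6}$$

*Then $|X-Y|\le C\varepsilon^{\kappa_d}$ almost surely, with $C=C(\Xi,\Lambda,\lambda)$.*

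*Proof.* Write $\Delta=|X-Y|$, and define the Lipschitz function

$$w(z)=\sup_{x\in\Xi}\big\{\phi_1(x)-3\lambda|x-z|^2\big\}.$$

By (5), $\phi_1\le w\le\phi_2+\lambda\varepsilon^2$. Hence

$$w(X)-w(Y)\ge\Delta^2/\lambda-2\lambda\varepsilon^2.\tag{7}$$

**The gradient is controlled by the displacement.** Let $(x_0,y_0)$ be any pair satisfying the inequality in (6). By (5), for all $x$ and $z$,

$$\phi_1(x)\le\phi_1(x_0)+2\lambda\big(\varepsilon^2+|x-z|^2+|z-y_0|^2\big).$$

If $x$ comes within $\varepsilon^2$ of the supremum defining $w(z)$, then also

$$\phi_1(x)-3\lambda|x-z|^2\ge\phi_1(x_0)-3\lambda|x_0-z|^2-\varepsilon^2.$$

Together these give $|x-z|\le C(|z-x_0|+|z-y_0|+\varepsilon)$. Use such near-maximizers as competitors at points close to $z$. It follows that, wherever $w$ is differentiable,

$$|\nabla w(z)|\le C\big(|z-x_0|+|z-y_0|+\varepsilon\big).\tag{8}$$

In particular, $|\nabla w(X)|+|\nabla w(Y)|\le C(\Delta+\varepsilon)$ almost surely. With (7), this yields

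$$w(X)-w(Y)\ge c\big(|\nabla w(X)|^2+|\nabla w(Y)|^2\big)-C\varepsilon^2.\tag{9}$$

**The case $d\ge2$.** The variables $w(X)$ and $w(Y)$ have the same law. By convexity of the positive part, for every $t$,

$$0=\mathbb E\big[(w(X)-t)_+-(w(Y)-t)_+\big]\ge\mathbb E\big[\mathbf 1\{w(Y)>t\}\,(w(X)-w(Y))\big].$$

With $m(t)=\mu(w>t)$, inequality (9) therefore gives

$$\int_{\{w>t\}}|\nabla w|^2d\mu\le C\varepsilon^2m(t).$$

Let $t_0$ be a median of $w$, and put $I(t)=\int(w-t)_+d\mu$. For $t\ge t_0$, the function $(w-t)_+$ vanishes on a set of mass at least $1/2$. The Hölder, Sobolev–Poincaré and Cauchy–Schwarz inequalities give

$$I(t)\le m(t)^{1/d}\|(w-t)_+\|_{d/(d-1)}\le Cm(t)^{1/d}\int_{\{w>t\}}|\nabla w|\,d\mu\le C\varepsilon\,m(t)^{1+1/d}.$$

Since $dI/dt=-m$ almost everywhere, $I^{1/(d+1)}$ decreases at rate at least $c\,\varepsilon^{-d/(d+1)}$ while it is positive. Also $I(t_0)\le C\varepsilon$. Thus $I$ vanishes by $t_0+C\varepsilon$, which means $w\le t_0+C\varepsilon$.

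Inequality (9) is unchanged when $(w,X,Y)$ is replaced by $(-w,Y,X)$. So $w\ge t_0-C\varepsilon$ as well, and (7) gives $\Delta^2\le C\varepsilon$.

**The case $d=1$.** Let $\bar\Delta$ be the essential supremum of $\Delta$. We may assume $\bar\Delta\ge4\lambda\varepsilon$. Choose a pair $(x_0,y_0)$ satisfying (6) with $\bar\Delta/2\le|x_0-y_0|\le\bar\Delta$.

For a constant $M\ge1$, let $\Omega(z)=\exp(-|z-x_0|/(M\bar\Delta))$, and let $\tilde w$ be a primitive of $\Omega\nabla w$. For almost every $z$ between $X$ and $Y$, we have $|\Omega(z)/\Omega(Y)-1|\le2/M$ and, by (8), $|\nabla w(z)|\le C(\Delta+\varepsilon)$. For $M$ large enough, (7) gives

$$\tilde w(X)-\tilde w(Y)\ge\Omega(Y)\Big[w(X)-w(Y)-\frac CM\Delta(\Delta+\varepsilon)\Big]\ge\Omega(Y)\Big[\frac{\Delta^2}{2\lambda}-C\varepsilon^2\Big].$$

The left side has mean zero. Using (8) again,

$$\int\Omega|\nabla w|^2d\mu\le C\varepsilon^2\int\Omega\,d\mu\le C\varepsilon^2\bar\Delta.$$

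On the other hand, $w(x_0)-w(y_0)\ge\bar\Delta^2/(8\lambda)$, and $\Omega\ge e^{-1}$ between $x_0$ and $y_0$. By Cauchy–Schwarz, the first integral is at least $c\bar\Delta^3$. Hence $\bar\Delta\le C\varepsilon$. ∎

We now prove Proposition 2.

**Mean-square alignment.** Following Hsiang (2026), let $B(a,v)=\int_v^a[b_g(t)-b_g(v)]\,dt$. The difference $[a-b_g(v)]^2-2B(a,v)$ is a function of $a$ plus a function of $v$. Thus $\pi_g$ also minimizes

$$\mathbb E\,B\big(\hat D_g(X,X'),\,b_g^{-1}(\hat D_G(Y,Y'))\big).\tag{10}$$

By Assumption 1(iii), $B(a,v)\asymp[b_g(a)-b_g(v)]^2$, and $b_g\circ\hat D_g$ is uniformly within $C\varepsilon$ of $D_G$.

The diagonal coupling gives (10) a value at most $C\varepsilon^2$. Hence $\|D_G(X,X')-D_G(Y,Y')\|_2\le C\varepsilon$ under $\pi_g$. Assumption 1(iv) supplies $T\in\mathcal T$ with $\|TX-Y\|_2\le C\varepsilon$.

**Linearization.** With $(X',Y')\sim\pi_g$, put

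$$\hat c(x,y)=\mathbb E\,B\big(\hat D_g(x,X'),\,b_g^{-1}(\hat D_G(y,Y'))\big).$$

Then $\hat c(x,y)^{1/2}\asymp\|b_g(\hat D_g(x,X'))-\hat D_G(y,Y')\|_2$. We have $D_G(x,X')=D_G(Tx,TX')$ and $\|TX'-Y'\|_2\le C\varepsilon$. So this norm is within $C\varepsilon$ of $\|D_G(Tx,\cdot)-D_G(y,\cdot)\|_2$, which is of order $|Tx-y|$. Therefore

$$c|Tx-y|^2-C\varepsilon^2\le\hat c(x,y)\le C\big(|Tx-y|^2+\varepsilon^2\big).$$

The first-order condition for the symmetric quadratic form (10) says that $\pi_g$ minimizes $\int\hat c\,d\pi$. Since $\hat c$ is constant on pairs of cells, finite linear programming duality applies. It gives step functions with $\phi_1(x)-\phi_2(y)\le\hat c(x,y)$, and equality $\pi_g$-almost surely.

Apply Lemma A.1 to $(TX,Y)$, with the functions $\phi_1\circ T^{-1}$ and $\phi_2$. ∎

### A.3 Proof of Theorem 1

Work on the event (2), and let $\varepsilon=C(R_{\rm denoise}+\omega_N)$. We may assume $\varepsilon\le1$. Each first-stage matrix, viewed as a step function, is uniformly within $\varepsilon$ of its graphon. After enlarging $C$, the same holds for $\hat D_g$ and $D_g$.

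Under $\pi_g$,

$$\hat Q_g^{(w)}(y,y')=\mathbb E\big[\hat P_g^{(w)}(X,X')\mid Y=y,\ Y'=y'\big].$$

Proposition 2, invariance under $T$ and the Lipschitz property give $\|\hat Q_g^{(w)}-f_g^{(w)}\|_\infty\le C\varepsilon^{\kappa_d}$.

Comparing the pre-treatment fit at $\hat\delta$ with the fit at $\delta^*$ yields

$$\Big\|\sum_{g<G}(\hat\delta_g-\delta_g^*)f_g^{(0)}\Big\|_2\le C\varepsilon^{\kappa_d}.$$

By Assumption 1(ii), $|\hat\delta-\delta^*|\le C\varepsilon^{\kappa_d}$. Hence $\mathrm{Err}\le C\varepsilon^{\kappa_d}$. The last claim follows from Proposition 1 and (1). ∎

### A.4 Proofs of Lemmas 1–3

**Proof of Lemma 1.** The moment conditions give $H_g(x,y)=1/4+a_g^2\,x\cdot y$. This yields both formulas.

Let $\mathcal E$ denote the norm on the right of (3). Centering in each of the two independent pairs is an orthogonal projection. It gives $\|X\cdot X'-Y\cdot Y'\|_2\le\mathcal E/2$.

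Multiply by $X'$ and integrate over the primed pair. For the bounded matrix $O=\Sigma^{-1}\mathbb E[XY^\top]$, this gives $\|X-OY\|_2\le C\mathcal E$. Substituting back gives $|O^\top O-I|\le C\mathcal E$, and comparing covariances gives $|O\Sigma O^\top-\Sigma|\le C\mathcal E$. Hence $|O\Sigma-\Sigma O|\le C\mathcal E$.

The $\sigma_j$ are distinct, so the off-diagonal entries of $O$ are at most $C\mathcal E$ in absolute value. Comparing third moments now gives $|O_{jj}^3-1|\le C\mathcal E$. Thus $|O-I|\le C\mathcal E$, which proves (3).

Inequality (3) gives the second bound in Assumption 1(iv). It also shows that $\mathcal T=\{\mathrm{id}\}$, since symmetries are continuous. The first bound holds because $D_3(x,z)-D_3(y,z)$ is affine in $z$ with slope $-2a_3^2(x-y)$.

Part (iii) holds with linear $b_g$. Part (ii) holds with $\delta_1^*-\delta_2^*=a_3/a_1$. Part (i) is immediate. ∎

**Proof of Lemma 2.** Take a smooth $\pi/2$-periodic function with values in $[\epsilon,1]$. Let it equal $\epsilon$ within $\pi/16$ of the multiples of $\pi/2$, and one at distance at least $\pi/8$ from them. Normalize it to mean one, and call it $p$.

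Let $\alpha^2$ be the smallest positive eigenvalue of

$$-\partial_\theta(p\,\partial_\theta\Theta)=\alpha^2p\,\Theta$$

on the circle, with smooth eigenfunction $\Theta$. Consider the test function that alternates between $1$ and $-1$ on successive quadrants and is linear across the four low-density arcs. It has weighted mean zero and Rayleigh quotient $O(\epsilon)$. So $\alpha\to0$ as $\epsilon\to0$.

Set

$$\psi_0=r^{-\alpha}\Theta(\theta),\qquad \varphi_0=\frac{r^{-\alpha}\,p(\theta)\,\partial_\theta\Theta(\theta)}{\alpha\sqrt{\sigma_1\sigma_2}}.$$

Differentiation in polar coordinates gives (4).

In a sector where $p$ is constant, $\psi_0$ is a nonzero analytic solution of $\sigma_1^{-1}\partial_1^2\psi_0+\sigma_2^{-1}\partial_2^2\psi_0=0$. If one partial derivative vanished identically there, $\psi_0$ would be affine, contradicting its homogeneity. So both are nonzero at some point $x_*$ of the sector. Since $\sigma_1\ne\sigma_2$, the vectors $\nabla\psi_0(x_*)$ and $\Sigma^{-1}\nabla\psi_0(x_*)$ are not parallel. This gives (iii). ∎

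**Proof of Lemma 3.** First compute drifts with the function $k$ obtained by setting $a_g=1$. It is even and continuous, positive at zero, and zero outside $(-1,1)$. Choose $u\in(0,1)$ with $k(u)=k(0)/2$.

On a circle of length three, put mass $1/3$ at $0$ and mass $2/3$ at $u$. The shifts at these atoms are $u/2$ and $-u/5$. The drift is therefore $u/6-2u/15=u/30>0$.

Approximate this measure weakly by smooth positive densities. The numerator and denominator of the shift converge uniformly, and the limiting denominator is positive near the atoms. All shifts are bounded by one, so the drifts converge. We obtain a smooth positive $q_0$ with period three, mean one and positive drift.

For $j\le3$, the integrals $\int_0^1t^j(q_0(3nt)-1)\,dt$ tend to zero as $n\to\infty$. They can be cancelled by a combination of four fixed smooth functions supported in $(0,1)$, with coefficients tending to zero. This gives a $3n$-periodic function $q_1$ that satisfies the moment conditions and differs uniformly from $q_0$ by $o(1)$. For large $n$, it is positive and has drift $\bar m>0$.

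Finally, set $q(t)=q_1(a_3^2t)$. Then $\bar m_3=\bar m/a_3^2$, whereas $|\bar m_1|\le1/a_1^2$. Take $a_3$ small. ∎

### A.5 Proof of Proposition 3

In this subsection, $c$ and $C$ may depend on the base measure $\mu$ and on the fixed choices of Section 4, but **not on $\rho$ or $h$**. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ with $\rho$ fixed. We always take $h$ small in terms of $\rho$.

The proof has three steps:

- Lemma A.2 replaces the smoothed networks by deterministic displacements of the population.
- Lemma A.3 shows that every nearly optimal coupling then has a large displacement near $\{r=0\}$.
- The last step converts this displacement into imputation error.

Let $\iota$ be the inverse of $t\mapsto\int_0^tq$. The map

$$\Phi(x)=x+h\mathbf 1_U(x)\big[\iota(\vartheta(x))-\vartheta(x)\big]\mathbf n$$

pushes $\mu$ forward to $\mu_{\rho,h}$. Pull the cells (2) for $\mu_{\rho,h}$ back through $\Phi$. All step functions and lifted couplings below use these pulled-back cells, so both marginals of $\pi_g$ equal $\mu$.

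Define the $L$-periodic functions $\beta_g(t)=\iota(t)-t+\frac12m_g(\iota(t))$. We have $\beta_1=\beta_2$, and their averages over a period satisfy

$$\bar\beta_3-\bar\beta_1=\tfrac12(\bar m_3-\bar m_1)\ne0.\tag{11}$$

Put

$$e_g(x)=h\mathbf 1_U(x)\beta_g(\vartheta(x))\,\mathbf n,\qquad S_g(x)=x+e_g(x),$$

$$J_g=\Big(\Sigma^{-1/2}\int S_gS_g^\top d\mu\;\Sigma^{-1/2}\Big)^{1/2},\qquad Z_g=J_gS_g,\qquad \tilde D_g(x,y)=|Z_g(x)-Z_g(y)|^2.$$

Let $\varepsilon=\ell h$. Since $c\ell^2\le\mu(U)\le C\ell^2$,

$$|J_g-I|\le C\varepsilon,\qquad\|Z_g-\mathrm{id}\|_2\le C\varepsilon,\qquad\|Z_g-\mathrm{id}\|_\infty\le Ch.\tag{12}$$

**Lemma A.2 (Expansion of the estimated dissimilarities).** *With probability tending to one, $\|a_g^{-2}\hat D_g-\tilde D_g\|_{L^2(\mu\otimes\mu)}=O(h^{1+1/d})$ for $g=1,2,3$, with a nonrandom implied constant.*

*Proof.* Fix $g$, and suppress the network and period indices where possible.

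Let $W$ be the matrix with zero diagonal and unit row sums whose off-diagonal entries in row $i$ are proportional to $K(\hat d^{\rm ps}(i,k)/h)$. By Proposition 1, its entries are at most $C/(Nh^d)$ and vanish unless $|x_i-x_k|\le Ch$. Its column sums are therefore bounded, and $\|W\|_{\rm op}\le C$. Set

$$\bar x_i=\sum_kW_{ik}x_k,\qquad z_i=(x_i+\bar x_i)/2.$$

**The noise.** Let $E=A-P$ and $\mathcal N=(WE+EW^\top)/2$. Omitting $k=j$ from an average changes it by $O(1/(Nh^d))=O(h^2)$. The graphon is affine in each argument, and $|\bar x_i-x_i|\le Ch$. Hence

$$\hat P_{ij}=\tfrac12\big[f(\bar x_i,x_j)+f(x_i,\bar x_j)\big]+\mathcal N_{ij}+O(h^2)=f(z_i,z_j)+\mathcal N_{ij}+O(h^2).$$

Proposition 1(ii) now shows that $\max_{i,j}|\mathcal N_{ij}|=O(h)$.

Put $\nu_i=|N^{-1}\sum_l\mathcal N_{il}z_l|$. Expanding the square in $\hat D_g$ gives

$$a_g^{-2}\hat D_g(i,j)=\frac1N\sum_l\big[(z_i-z_j)^\top\Sigma^{-1/2}z_l\big]^2+O(\nu_i+\nu_j+h^2).\tag{13}$$

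A symmetric matrix with independent, centered, bounded entries on and above the diagonal has norm $O(\sqrt N)$ with probability tending to one (Vershynin, 2018, Corollary 4.4.8). Apply this conditionally on the coordinates to the off-diagonal part of $E$. The diagonal adds at most one to the norm. Hence

$$\frac1N\sum_i\nu_i^2\le N^{-3}\|\mathcal N\|_{\rm op}^2\sum_l|z_l|^2=O(1/N).$$

By (1), the remainder in (13) is $O(h^2)$ in $L^2$.

**The bias.** Define

$$v(y)=\frac{\int K(a_g^2|z-y|/h)\,(z-y)\,d\mu_{\rho,h}(z)}{\int K(a_g^2|z-y|/h)\,d\mu_{\rho,h}(z)}.$$

The denominator has order $h^d$, so $|v|\le Ch$ and $v$ is $C$-Lipschitz.

In $\bar x_i$, replace the kernel values by $K(a_g^2|x_i-x_k|/h)$. By Proposition 1(i) and Lemma 1, this changes $\bar x_i$ by $O(h^2)$. Replacing the sums by integrals over the cells (2) changes it by a further $O(\omega_N+h^2)$. Thus, for $x$ in the pulled-back cell of $i$,

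$$z_i=\Phi(x)+\tfrac12v(\Phi(x))+O(h^2+\omega_N).$$

Call $y$ exceptional if $r(y)<\sqrt h$, or if $y$ is within $Ch$ of the boundary of $\Xi$, of $U$, or of one of the finitely many earlier boxes. Exceptional points have mass $O(h)$. For other points there are two cases.

- If $y\in U$, symmetry of the kernel gives exactly $v(y)=h\,m_g(\vartheta(y))\,\mathbf n$.
- If $y\notin U$, the density has gradient $O(h^{-1/2})$ on the smoothing ball, so $v(y)=O(h^{3/2})$.

The step function with values $z_i$ is therefore within $O(h^{3/2}+\omega_N)=O(h^{1+1/d})$ of $S_g$ in $L^2(\mu)$. Substituting this into (13) proves the lemma. ∎

For a coupling $\pi$ of $\mu$ with itself, write

$$\mathcal F(\pi)=\|\tilde D_1(X,X')-\tilde D_3(Y,Y')\|_2 .$$

Set $R=h^{1/2-\alpha}$. We will repeatedly use

$$hR^{-2-2\alpha}=h^{\alpha+2\alpha^2}\to0.\tag{14}$$

**Lemma A.3 (Displacement at the bottleneck).** *For every sufficiently small $\rho$, there are nonrandom vector fields $\Gamma=\Gamma_h$ with $\|\Gamma\|_{L^1(\mu)}\le CR^{1-\alpha}$ and the following property. If $\mathcal F(\pi)\le\inf\mathcal F+O(h^{1+1/d})$, then for small $h$ and $(X,Y)\sim\pi$,*

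$$\|X-Y\|_2\le C\varepsilon\qquad\text{and}\qquad\mathbb E[\Gamma(Y)\cdot(X-Y)]\ge\varepsilon.$$

*Proof.* By (12), the diagonal coupling has $\mathcal F\le C\varepsilon$. So $\mathcal F(\pi)\le C\varepsilon$ for small $h$. Then (3) and (12) give $\|X-Y\|_2\le C\varepsilon$. We also have

$$\mathcal F(\pi)^2\le\inf\mathcal F^2+O(h^{2+1/d}).\tag{15}$$

**Test fields.** Choose $r_0\in(0,c_0)$ so that no earlier box meets $\{r\le2r_0\}$. Let $\zeta_1$ be a smooth cutoff supported in $\{r<2r_0,\ |x_\perp|<2c_0\}$ and equal to one on $\{r\le r_0,\ |x_\perp|\le c_0\}$. On its support, the density of $\mu$ is a constant multiple of $p(\theta)$. Let $\chi$ be a fixed smooth function of $r/R$, equal to zero for $r\le R$ and to one for $r\ge2R$.

Next we flatten $\varphi_0$ near the box. Let $\varphi_1$ equal the first-order Taylor polynomial of $\varphi_0$ at $\rho x_*$ within planar distance $2\ell$ of that point. Let it equal $\varphi_0$ beyond distance $3\ell$, and interpolate with a smooth cutoff at scale $\ell$.

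In this region, the second derivatives of $\varphi_0$ are at most $C\rho^{-2-\alpha}=C\ell^{-2}$. So the derivatives of $\varphi_1-\varphi_0$ of order $j\le2$ are at most $C\ell^{-j}$, and they are supported on a set of mass at most $C\ell^2$.

Define

$$\psi=\zeta_1\chi\psi_0,\qquad V=p(\theta)^{-1}\nabla^\perp(\zeta_1\chi\varphi_1).$$

Both are smooth and compactly supported in the interior of $\Xi$. Since $pV$ is divergence-free, the flow of $V$ preserves $\mu$. Both vanish for $r\le R$, and elsewhere

$$|V|\le Cr^{-1-\alpha},\qquad|\nabla V|+|\nabla^2\psi|\le Cr^{-2-\alpha}.$$

Only the first two components of $V$ are nonzero. Integration gives

$$\|V\|_1+\|x\cdot V(x)\|_2\le C,\qquad\|V\|_2\le CR^{-\alpha},\qquad\big\||\nabla V||V|\big\|_2\le CR^{-2-2\alpha}.\tag{16}$$

Within planar distance $2\ell$ of $\rho x_*$, and for $|x_\perp|\le c_0$, the field $V$ equals the constant

$$V_*=\rho^{-1-\alpha}\Sigma^{-1}\nabla\psi_0(x_*).$$

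This vector is parallel to $\mathbf t$, so the flow runs along the stripes.

By (4) and the product rule,

$$\Sigma V-\nabla\psi=\Gamma_0+\Gamma_1,\qquad\text{where }\ \Gamma_0=\zeta_1\big[p^{-1}\varphi_0\,\Sigma\nabla^\perp\chi-\psi_0\nabla\chi\big].\tag{17}$$

The field $\Gamma_0$ is supported in $\{R\le r\le2R\}$. It satisfies $\|\Gamma_0\|_1\le CR^{1-\alpha}$ and $|\nabla\Gamma_0|\le CR^{-2-\alpha}$.

The field $\Gamma_1$ contains the terms with a derivative on $\zeta_1$, which are at most $Cr^{-\alpha}$, and the terms involving $\varphi_1-\varphi_0$. Hence $\|\Gamma_1\|_2\le C$.

**Using optimality.** Let $X_s$ be the result of moving $X$ along the flow for time $s=\pm h^{1+1/(2d)}$. The law of $(X_s,Y)$ is again a coupling of $\mu$ with itself. Put $\xi=Z_1(X_s)-Z_1(X)$. Then

$$\xi-sV(X)=[X_s-X-sV(X)]+(J_1-I)(X_s-X)+J_1[e_1(X_s)-e_1(X)].$$

The flow runs along the stripes, so the last term vanishes unless exactly one of $X,X_s$ lies in $U$. That event has probability $O(|s|)$. Invariance of $\mu$ and (16) give

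$$\|\xi-sV(X)\|_2=O\big(s^2R^{-2-2\alpha}+h|s|R^{-\alpha}+h|s|^{1/2}\big)=o(|s|).$$

In particular, $\|\xi\|_2=O(|s|R^{-\alpha})$. Also $\|\xi\|_\infty=O(|s|R^{-1-\alpha}+h)$, so $\|\xi\|_\infty\|\xi\|_2=o(|s|)$ by (14).

The resulting change in the donor dissimilarity is

$$\Delta_s=\tilde D_1(X_s,X_s')-\tilde D_1(X,X')=2\big(Z_1(X)-Z_1(X')\big)\cdot(\xi-\xi')+|\xi-\xi'|^2.$$

Let $\mathcal L=2(X-X')\cdot(V(X)-V(X'))$. The preceding bounds and (12) give $\|\Delta_s-s\mathcal L\|_2=o(|s|)$. Because $\alpha<1/(2d)$, they also give

$$\|\Delta_s\|_2^2=O(s^2R^{-2\alpha})=o(h|s|).$$

Let $\mathcal R=\tilde D_1(X,X')-\tilde D_3(Y,Y')$, so that $\|\mathcal R\|_2=O(h)$. By (15),

$$2\,\mathbb E[\mathcal R\Delta_s]+\|\Delta_s\|_2^2\ge-O(h^{2+1/d})=-o(h|s|).$$

Using both signs of $s$, we conclude that

$$\mathbb E[\mathcal R\mathcal L]=o(h).\tag{18}$$

**Extracting the drift.** Put $u=Z_1(X)-Z_3(Y)$, so that $\|u\|_2\le C\varepsilon$. We have the exact identity

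$$\mathcal R=2\big(Z_1(X)-Z_1(X')\big)\cdot(u-u')-|u-u'|^2 .$$

Thus $\mathcal R$ differs from $2(X-X')\cdot(u-u')$ by $O(h^2)$ in $L^1$. Moreover $\|\mathcal L\|_\infty\le CR^{-1-\alpha}$. Using $\mathbb EX=0$, $\mathbb EXX^\top=\Sigma$ and (14), equation (18) becomes

$$\mathbb E\big[u\cdot\Sigma V(X)\big]+\mathbb E\big[(u\cdot X)(X\cdot V(X))\big]-\mathbb E\big[((X-X')\cdot u')((X-X')\cdot V(X))\big]=o(h).$$

By (16), the second and third terms are at most $C\varepsilon$ in absolute value. For the third, we use the independence of $u'$ and $X$. Hence

$$|\mathbb E[u\cdot\Sigma V(X)]|\le C\varepsilon.$$

By (12), $u$ is uniformly within $C\varepsilon$ of $X-Y+e_1(X)-e_3(Y)$, and $\|V\|_1\le C$. In the term containing $e_3(Y)$, replacing $V(X)$ by $V(Y)$ costs $O(h^2R^{-2-\alpha})=o(h)$. Therefore

$$\big|\mathbb E[(X-Y)\cdot\Sigma V(X)]-\mathcal I\big|\le C\varepsilon,\qquad\text{where }\ \mathcal I=\int(e_3-e_1)\cdot\Sigma V\,d\mu.\tag{19}$$

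On $U$, both $V$ and the density of $\mu$ are constant, and $U$ contains a whole number of periods. By (11) and Lemma 2(iii),

$$|\mathcal I|=h\,\mu(U)\,|\bar\beta_3-\bar\beta_1|\,\rho^{-1-\alpha}\,|\mathbf n\cdot\nabla\psi_0(x_*)|\ge c\,\rho^{-\alpha/2}\varepsilon.$$

**Using the marginal constraints.** Since $\mathbb E\psi(X)=\mathbb E\psi(Y)$, Taylor's theorem gives

$$\mathbb E[(X-Y)\cdot\nabla\psi(X)]=O(h^2R^{-2-\alpha})=o(h).$$

Subtract this from (19) and use (17). The contribution of $\Gamma_1$ is at most $C\varepsilon$. Replacing $\Gamma_0(X)$ by $\Gamma_0(Y)$ costs $O(h^2R^{-2-\alpha})=o(h)$. Thus

$$\big|\mathbb E[\Gamma_0(Y)\cdot(X-Y)]-\mathcal I\big|\le C\varepsilon.$$

Choose $\rho$ so small that $c\rho^{-\alpha/2}\ge C+1$, and take $\Gamma=\operatorname{sign}(\mathcal I)\,\Gamma_0$. ∎

We now prove Proposition 3.

**Near-optimality of the estimated couplings.** Multiplying either dissimilarity matrix by a positive constant does not change the Gromov–Wasserstein minimizers, because only the cross term depends on the coupling. Also $\tilde D_1=\tilde D_2$. By Lemma A.2, with probability tending to one, both $\pi_1$ and $\pi_2$ satisfy the hypothesis of Lemma A.3.

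Let $\bar X_g(y)=\mathbb E_{\pi_g}[X\mid Y=y]$ and $\bar X=\hat\delta_1\bar X_1+\hat\delta_2\bar X_2$. The same field $\Gamma$ serves both donors, and $\hat\delta$ lies in the simplex. Hence

$$\int\Gamma(y)\cdot(\bar X(y)-y)\,d\mu(y)\ge\ell h.\tag{20}$$

**From displacement to imputation error.** Each pulled-back cell lies within $O(h)$ of its sampled coordinate. By Proposition 1(ii), the imputation error, viewed as a step function, equals

$$\tfrac12\sum_{g=1}^2\hat\delta_g\,\bar X_g(y)\cdot\bar X_g(y')-\tfrac12\,y\cdot y'+O(h).$$

Multiply by $y'$ and integrate over $y'$. Since $\|X-Y\|_2=O(h)$, we have $\int y'\bar X_g(y')^\top d\mu(y')=\Sigma+O(h)$. It follows that $\|\bar X-\mathrm{id}\|_\infty\le C\,\mathrm{Err}+O(h)$.

Combining this with (20) and $\|\Gamma\|_1\le CR^{1-\alpha}$ gives

$$\mathrm{Err}\ge c\,\ell hR^{\alpha-1}-O(h)=c\,\ell\,h^{1/2+3\alpha/2-\alpha^2}-O(h)\ge h^{1/2+2\alpha}$$

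for small $h$. The last step uses $\alpha<1/4$. ∎

### A.6 Proof of Theorem 2

**Proof of statement (i).** Choose $\alpha<\min\{\eta/2,\,1/(2d)\}$ in Lemma 2. Starting from $\mu_0$ and $n_0=1$, we construct base measures $\mu_j$ and increasing sizes $n_j$.

Given $\mu_{j-1}$, choose $\rho_j$ small enough for Proposition 3. Take it so small that the new box $U_j$ is disjoint from the earlier boxes and has $\mu_0(U_j)\le2^{-j}/n_{j-1}$, whatever the value of $h$.

Then choose $n_j>n_{j-1}$ so large that the conclusion of Proposition 3 holds at $N=n_j$ with probability at least $1-1/j$. Let $\mu_j$ be the corresponding striped measure.

Let $\mu_\infty$ be obtained from $\mu_0$ by striping all the boxes $U_j$. They are disjoint, so its density lies between positive constants. Its moments up to order three are those of $\mu^\circ$. By Lemma 1, it defines a model satisfying Assumption 1.

The total variation distance between $\mu_\infty$ and $\mu_j$ is at most

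$$\sum_{i>j}\mu_0(U_i)\le2^{-j}/n_j.$$

The graphons are the same in both models. At $N=n_j$, the joint laws of all coordinates and links therefore differ by at most $3\cdot2^{-j}$ in total variation. Under $\mu_\infty$,

$$\mathbb P\big(\mathrm{Err}\ge h_{n_j}^{1/2+\eta}\big)\ge1-\frac1j-3\cdot2^{-j}\to1.$$

**Proof of statement (ii).** Use the model of Section 4.1 with $d=1$ and $\mu=\mu^\circ$.

By Proposition 1, each smoothing weight is at most $C/(Nh)$. By (2), for a small fixed $c_1>0$, the individuals in $[-1,-1+c_1h]$ carry at most half of the weight in any average. Condition on the coordinates and the pre-treatment data. Every entry of $\hat P_1^{(1)}$ and $\hat P_2^{(1)}$ then has mean at least $c_1h/8$.

The periods are conditionally independent. Hoeffding's inequality therefore bounds all deviations from these means by $C(\log N/(Nh))^{1/2}=o(h)$, with high probability. Each entry of $\hat P_3^{(1)}$ is a convex combination of donor entries, so it is at least $c_1h/9$.

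On the other hand, two target individuals lie within $C\omega_N=o(h)$ of $-1$. Their true link probability is $o(h)$. Hence $\mathrm{Err}\ge c_1h/10$ with probability tending to one. ∎
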